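# Affine Policies in Dynamic Robust Optimization beyond Convex Costs and Lattice Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Iancu, Sharma and Sviridenko proved that affine policies are worst-case optimal on lattice uncertainty sets under three conditions involving convexity and supermodularity. We show that, for costs continuous in the control, their third condition alone suffices. In particular, the cost need not be convex in the control. This follows from a theorem for arbitrary triangulated polytopes, in which supermodularity is replaced by contractibility of the set of worst cases.

For the class of costs underlying their inventory application, we give necessary and sufficient conditions. Affine policies are optimal for all costs $a^\top w+c(u)+g(b^\top w-u)$, with $c,g$ convex, exactly when the uncertainty set is a polytope in which any two disjoint faces lie in distinct parallel supporting hyperplanes. The centrally symmetric sets of this kind are the Hanner polytopes, which include $\ell_1$-balls.

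The same condition governs a single-item inventory problem with convex costs and a separate uncertainty set in each period. If those sets are only centrally symmetric, an affine policy meets the optimal cost once they are shrunk by the factor $3/4$. This factor is sharp and does not depend on the dimension or the horizon.

## 1 Introduction

Dynamic Programming (DP) describes the optimal policies of a robust multi-period problem, but is often too expensive to carry out. A standard alternative is to optimize over policies that are affine in the observed disturbances (Ben-Tal et al. [2004]). This paper asks when that restriction leaves the worst-case cost unchanged. The following model serves as our running example.

**Problem 1.** *A retailer serves several customer classes from one stock over $T$ periods. In period $t$, knowing $w_1,\dots,w_{t-1}$, she orders $q_t\in[\underline q_t,\bar q_t]\subset[0,\infty)$. A vector $w_t$ in a compact convex set $W_t\subset\mathbb R^{n_t}$ is then revealed. Starting from a given $I_1$, the inventory evolves as $I_{t+1}=I_t+q_t-b_t^\top w_t$. She minimizes the worst case of*

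$$\sum_{t=1}^T\big[c_t(q_t)+h_t(I_{t+1})+a_t^\top w_t\big],$$

*where $c_t,h_t:\mathbb R\to\mathbb R$ are convex. The linear term can represent revenues that differ between classes.*

For scalar interval demands, Bertsimas et al. [2010] proved affine policies optimal under linear ordering costs. Iancu et al. [2013], henceforth ISS, extended this to convex ordering costs. They derived the result from a general theorem on lattice uncertainty sets, which is the theorem we strengthen.

Several other exactness results are known. Affine policies are optimal on simplices (Bertsimas and Goyal [2012]), and in certain newsvendor models with lifted budget sets (Ardestani-Jaafari and Delage [2016]). Long et al. [2024] use supermodularity to study segregated affine rules under distributional ambiguity. Georghiou et al. [2026] give conditions for scenario-by-scenario optimality, and Qi and Yang [2026] give an a posteriori test. These works all concern convex recourse.

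The closest characterization is that of Leclère [2026]. For a linear recourse problem, affine rules are exact for *every* affine right-hand side if and only if the uncertainty set is a simplex or a cone associated with the dual is simplicial. He notes that necessity can fail when some right-hand sides are fixed, and gives an example that is exact on parallelograms but not on a pentagon. The inventory costs studied here have such restricted right-hand sides, so his theorem does not determine the exact sets for them.

Our contributions are as follows.

- We remove two of the three hypotheses of the ISS theorem, retaining only continuity in the control, and weaken the third to an ordinal condition. The underlying result, Theorem 1, holds on any triangulated polytope. It applies to some recourse problems that minimize a strictly concave function.
- For costs $h(w)+a^\top w+c(u)+g(b^\top w-u)$ with $h,c,g$ convex, Theorem 2 determines the polytopes, functions $h$ and vectors $b$ for which affine policies are optimal for all $a,c,g$. Theorem 3 determines the compact convex sets that work for every $b$ when $h=0$. Some of them are not lattice polytopes in any coordinates.
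- Theorem 4 determines the sets $W_t$ on which affine policies solve every instance of Problem 1. It also gives the sharp factor $3/4$ for all centrally symmetric sets, including ellipsoids and two-sided budget sets.

Section 2 states our two questions, and Sections 3 and 4 answer them. Section 5 concludes. The Appendix contains the cited background results and the technical proofs.

### 1.1 Notation

Vector inequalities, $\wedge$ and $\vee$ are componentwise, and $x^+=\max(x,0)$. Uncertainty sets are nonempty. By passing to affine hulls, we take them to be full-dimensional. The vertex set of a polytope $W$ is denoted by $V$. Result numbers from ISS refer to their manuscript of March 20, 2012.

## 2 Problem Statement

For a real-valued cost $f$, consider the game

$$J^\star=\sup_{w\in W}\ \min_{u\in\mathbb R^m}f(w,u). \tag{1}$$

Whenever we discuss (1), we assume that the inner minimum is attained. Let $u^\star(w)$ be a minimizer, called a *Bellman-optimal* response, and let $f^\star(w)$ be its cost. For a policy $u(\cdot)$, write $f_u(w)=f(w,u(w))$. The policy is *worst-case optimal* if $\sup_W f_u=J^\star$.

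A *lattice polytope* is a set

$$W=\{w\in[0,1]^n:\ w_i\ge w_j\ \ \forall (i,j)\in E\},$$

where $E$ is the edge set of an acyclic directed graph. Its vertices form a sublattice of $\{0,1\}^n$. In a maximal chain $\mathbf 0=v^0\le\dots\le v^n=\mathbf 1$ of vertices, consecutive elements differ by a unit vector. The convex hulls of these chains, the *Kuhn simplices*, triangulate $W$.

For $\hat w\in V$, let $\mathcal A_{\hat w}$ be the convex hull of the affine maps that interpolate $u^\star$ at the vertices of a Kuhn simplex containing $\hat w$. Theorem 1 of ISS states that, on a lattice polytope, some policy in $\mathcal A_{\hat w}$ is worst-case optimal under the following conditions.

**[A1]** $f^\star$ is convex on $W$ and supermodular on $V$.

**[A2]** $f(w,Qw+q)$ is convex in $(Q,q)$ for each $w$.

**[A3]** The vertex $\hat w$ maximizes $f^\star$, and $f_u$ is convex on $W$ and supermodular on $V$ for every $u\in\mathcal A_{\hat w}$.

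**Problem 2.** *Which of these assumptions, including the lattice structure of $W$, can be removed?*

The main class of costs to which ISS apply their theorem is, up to a change of variables,

$$f(w,u)=h(w)+a^\top w+c(u)+g(b^\top w-u),\qquad u\in\mathbb R, \tag{2}$$

with $h:W\to\mathbb R$ and $c,g:\mathbb R\to\mathbb R$ convex. Here $h$ represents costs already incurred, $c$ an ordering cost and $g$ a cost-to-go. Lemma 3 of ISS gives optimality of affine policies when $W$ is a cube, $h$ is supermodular, and either $b$ has constant sign or $h$ is affine.

**Problem 3.** *Find necessary and sufficient conditions on $W$, $h$ and $b$ under which an affine policy is worst-case optimal in (2) for all $a,c,g$. Which sets $W$ work for all $b$ when $h=0$?*

## 3 Discussion of Problem 2

Let $W$ be any polytope, and let $\mathcal T$ be a triangulation of $W$ with vertex set $V$. Fix a reference policy $u^\circ:V\to\mathbb R^m$. For each maximal simplex $\sigma$, let $u^\sigma$ be the affine map that agrees with $u^\circ$ at the vertices of $\sigma$. Let $\mathcal A$ be the convex hull of these maps.

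For $u\in\mathcal A$, let $\Gamma(u)\subseteq W$ be the union of the simplices of $\mathcal T$, of any dimension, all of whose vertices maximize $f_u$ over $V$.

**Theorem 1.** *Assume the following.*

**[B1]** *For each $v\in V$, the map $u\mapsto f_u(v)$ is continuous on $\mathcal A$.*

**[B2]** *For each $u\in\mathcal A$, the set $\Gamma(u)$ is contractible.*

*Then some $u\in\mathcal A$ satisfies*

$$\max_{v\in V}f_u(v)\le\max_{v\in V}f(v,u^\circ(v)). \tag{3}$$

*If, in addition, $u^\circ$ is Bellman-optimal and each $f_u$, $u\in\mathcal A$, attains its maximum over $W$ at a vertex, then this policy is worst-case optimal.*

Interpolating on simplices and mixing the interpolants is the construction of ISS. They choose the mixing weights by linear programming duality and bound the cost of the mixture using [A2]. We choose the weights so that the mixture agrees with $u^\circ$ at one of its own worst cases. No averaging of costs is then needed.

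### 3.1 Proof of Theorem 1

For each nonempty simplex $\tau$ of $\mathcal T$, choose a maximal simplex $\sigma(\tau)\supseteq\tau$. Map the barycenter of $\tau$ to $u^{\sigma(\tau)}$, and extend affinely over each simplex of the barycentric subdivision. This defines a continuous map $\Phi:W\to\mathcal A$.

Every $x\in W$ is a convex combination, with positive weights, of the barycenters of a flag $\tau_0\subset\dots\subset\tau_k$. It lies in the relative interior of $\tau_k$. Each map $u^{\sigma(\tau_i)}$ agrees with $u^\circ$ at the vertices of $\tau_0$, and hence so does $\Phi(x)$.

Consider the correspondence $x\mapsto\Gamma(\Phi(x))$ from $W$ to itself. Its values are nonempty compact polyhedra, and they are contractible by [B2]. By [B1], a vertex that does not maximize $f_{\Phi(x)}$ does not maximize $f_{\Phi(x')}$ for $x'$ near $x$. Thus $\Gamma(\Phi(x'))\subseteq\Gamma(\Phi(x))$ for such $x'$, and the correspondence is upper semicontinuous.

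The Eilenberg–Montgomery theorem (Section 6.1) gives a point $x\in\Gamma(\Phi(x))$. Put $u=\Phi(x)$, and take the flag of $x$. Since $\Gamma(u)$ is a subcomplex containing a relative interior point of $\tau_k$, every vertex of $\tau_k$ maximizes $f_u$ over $V$. For a vertex $v$ of $\tau_0$ we therefore have

$$\max_V f_u=f_u(v)=f(v,u^\circ(v)),$$

which proves (3). Under the additional assumptions,

$$J^\star\le\max_Wf_u=\max_Vf_u\le\max_Vf^\star\le J^\star.\qquad\square$$

### 3.2 Examples and Discussion of the Conditions

A function $\phi$ on a lattice is *quasi-supermodular* (Milgrom and Shannon [1994]) if $\phi(x)\ge\phi(x\wedge y)$ implies $\phi(x\vee y)\ge\phi(y)$, and the same holds with strict inequalities. Every strictly increasing transformation of a supermodular function has this property.

The maximizers of such a function are closed under $\vee$. On a finite lattice they therefore have a greatest element. For the Kuhn triangulation, whose simplices are the chains, $\Gamma(u)$ is then a cone with that element as apex. Hence [B2] holds whenever every $f_u$ is quasi-supermodular.

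**Corollary 1.** *Let $W$ be a lattice polytope, let $f(v,\cdot)$ be continuous for each $v\in V$, and let $\hat w$ maximize $f^\star$ over $V$. Suppose that, for every $u\in\mathcal A_{\hat w}$, the function $f_u$ is quasi-supermodular on $V$ and attains its maximum over $W$ at a vertex. Then some policy in $\mathcal A_{\hat w}$ is worst-case optimal.*

*Proof.* Add to $E$ all pairs $(i,j)$ with $\hat w_i=1$ and $\hat w_j=0$. The graph remains acyclic and defines a lattice polytope $W'\subseteq W$. The vertices of $W'$ are the elements of $V$ comparable with $\hat w$. Its Kuhn simplices are those of $W$ that contain $\hat w$.

Put $J=f^\star(\hat w)$. Theorem 1, applied on $W'$, gives $u\in\mathcal A_{\hat w}$ with $f_u\le J$ at every vertex comparable with $\hat w$. Also $f_u(\hat w)=J$, because all the interpolants agree at $\hat w$.

Suppose that $f_u(v)>J$ for some $v\in V$. Then $f_u(v)>f_u(v\wedge\hat w)$, so $f_u(v\vee\hat w)>f_u(\hat w)=J$. This is impossible, since $v\vee\hat w$ is comparable with $\hat w$. Thus $\max_Wf_u=J\le J^\star$. $\square$

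Condition [A2] implies continuity in the control, and [A3] implies the other hypotheses. Corollary 1 therefore contains the ISS theorem, and it makes no use of [A1] or of convexity in the control.

The hypotheses can be checked through comparative statics. A function $\Psi$ has *increasing increments* on a box if

$$\Psi(z+\delta)-\Psi(z)\le\Psi(z'+\delta)-\Psi(z')\qquad\text{for } z\le z',\ \delta\ge0,$$

whenever all four points lie in the box. Separable convex functions qualify. So do smooth functions whose second partial derivatives are all nonnegative, and these need not be convex.

**Corollary 2.** *Let $W$ be a lattice polytope and let $u^\circ:V\to\mathbb R^m$ be nondecreasing. Let $f(w,u)=h(w)+\Psi(w,u)$, where $h$ is convex on $W$ and supermodular on $V$, and $\Psi$ is continuous with increasing increments on $[0,1]^n\times[u^\circ(\mathbf 0),u^\circ(\mathbf 1)]$. Then there is an affine policy $u$ with the following properties.*

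1. *$\max_Wf_u\le\max_{v\in V} f(v,u^\circ(v))$.*
2. *$u$ takes values in $[u^\circ(\mathbf 0),u^\circ(\mathbf 1)]$ and satisfies every affine equation in $(w,u)$ that $u^\circ$ satisfies on $V$.*
3. *If $u_j^\circ$ depends only on a given set of coordinates, then so does $u_j$.*

*Proof.* Use the Kuhn triangulation. If $v^k-v^{k-1}=e_i$ in the chain of $\sigma$, then the coefficient of $w_i$ in $u^\sigma$ is $u^\circ(v^k)-u^\circ(v^{k-1})\ge0$. So each $u^\sigma$ is nondecreasing and has properties 2 and 3. The same then holds throughout $\mathcal A$.

For $u\in\mathcal A$, the function $\Psi(w,u(w))$ has increasing increments in $w$. It is therefore supermodular. It is also midpoint convex, and hence convex, along every nonnegative direction. Supermodularity of $f_u$ gives [B2].

Every edge of a Kuhn simplex has a nonnegative direction. A point in the relative interior of a face can thus be moved parallel to an edge, into a smaller face, without decreasing $f_u$. Hence $f_u$ is maximized at a vertex, and (3) gives property 1. $\square$

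**Example 1 (concave recourse).** Let $W$ and $h$ be as in Corollary 2, and let $b\ge0$ with $b^\top\mathbf 1\le m$. The load $b^\top w$ must be split into $u_1,\dots,u_m\in[0,1]$, at total cost

$$h(w)+\sum_jp_ju_j+\kappa\sum_{j<k}u_ju_k,\qquad p_1\le\dots\le p_m,\quad\kappa>0.$$

On the feasible set, the last term equals $\frac\kappa2\big((b^\top w)^2-\|u\|_2^2\big)$, which is strictly concave in $u$. Filling $u_1,u_2,\dots$ in order minimizes the linear term and maximizes $\|u\|_2$, so it is optimal. This policy is nondecreasing. By Corollary 2, a feasible affine policy is worst-case optimal, although [A2] fails.

**Example 2 (no lattice).** Triangulate the $\ell_1$-ball by the simplices that contain $e_n$, $-e_n$, and one of $\pm e_i$ for each $i<n$. Then [B2] holds if

$$f_u(e_i)+f_u(-e_i)\le f_u(e_n)+f_u(-e_n)\qquad\text{for all } i<n,\ u\in\mathcal A.$$

Indeed, if the maximizers include a pair $\pm e_i$ with $i<n$, they include $e_n$, and $\Gamma(u)$ is a cone. Otherwise they span a single simplex.

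## 4 Discussion of Problem 3

Let $W$ be a polytope, and let $s_0<\dots<s_K$ be the values taken by $b^\top v$ on $V$. A *cover* is a family of subsets of $V$, each affinely spanning $\mathbb R^n$, whose convex hulls have union $W$.

A *cell* of a function $\psi:V\to\mathbb R$ is an affinely spanning set of the form $\{v:L(v)=\psi(v)\}$, where $L$ is affine and $L\ge\psi$ on $V$. The convex hulls of the cells are the linearity domains of the concave envelope of $\psi$, so the cells form a cover.

**Theorem 2.** *Let $W$ be a polytope, $h:W\to\mathbb R$ convex and $b\in\mathbb R^n$. The following are equivalent.*

*(a) For every $a$ and all convex $c,g:\mathbb R\to\mathbb R$, some affine policy is worst-case optimal for the cost (2).*

*(b) There is a cover, each member $\sigma$ of which satisfies:*

- **[C1]** *Some affine $H^\sigma$ satisfies $H^\sigma\ge h$ on $W$, with equality on $\sigma$.*
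- **[C2]** *For each $k=1,\dots,K$, some affine $\theta^\sigma_k:W\to[0,1]$ equals $1$ at the $v\in\sigma$ with $b^\top v\ge s_k$, and $0$ at the other $v\in\sigma$.*

*(c) For every $a$, every $m$, and all closed convex $c_1,\dots,c_m:\mathbb R\to\mathbb R\cup\{+\infty\}$ such that*

$$\varphi(s)=\min\Big\{\sum_jc_j(u_j):\ \sum_ju_j=s\Big\} \tag{4}$$

*is finite and attained on $[s_0,s_K]$, there are affine functions $u_j,z_j$ with $\sum_ju_j(w)=b^\top w$ and $c_j(u_j(w))\le z_j(w)$ on $W$, and*

$$\max_{w\in W}\Big[h(w)+a^\top w+\sum_jz_j(w)\Big]=\max_{w\in W}\big[h(w)+a^\top w+\varphi(b^\top w)\big].$$

By (c), the costs can be replaced by affine majorants along with the policies. For $h=0$, piecewise affine costs and $W$ given by linear inequalities, the usual robust linear program is therefore exact.

Our second characterization uses the following property of a polytope.

**[H]** For any two disjoint nonempty faces $F,G$ of $W$, some affine $\theta:W\to[0,1]$ equals $0$ on $F$ and $1$ on $G$.

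**Theorem 3.** *Let $W$ be compact and convex. The following are equivalent.*

*(a) For all $a,b$ and all convex $c,g:\mathbb R\to\mathbb R$, some affine policy is worst-case optimal for the cost $a^\top w+c(u)+g(b^\top w-u)$.*

*(b) $W$ is a polytope satisfying* [H].

*If $W$ is centrally symmetric, these hold if and only if $W$ is affinely isomorphic to a Hanner polytope.*

Hanner polytopes are built from $[-1,1]$ by Cartesian products and by free sums $\operatorname{conv}\big((P\times\{0\})\cup(\{0\}\times P')\big)$. They are the unit balls of arbitrarily nested $\ell_1$ and $\ell_\infty$ norms.

Simplices satisfy [H], by summing barycentric coordinates. Products preserve [H], since two disjoint faces of a product are disjoint in one factor. Theorem 3 thus unifies the known cases of boxes and simplices.

It also adds the $\ell_1$-ball, which for $n\ge3$ has no square face. A lattice polytope other than a simplex does have a square face. No affine change of variables therefore brings the $\ell_1$-ball under the ISS theorem.

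In the other direction, applying [H] to a facet and a vertex outside it shows that all vertices outside a facet are equally far from its hyperplane. The budget set $\{\|w\|_\infty\le1,\ \|w\|_1\le\beta\}$ violates this at the facet $w_1=1$ when $1<\beta<n$. Among these sets, only $\ell_1$-balls and cubes satisfy Theorem 3.

### 4.1 Proof of Theorem 2

For a sequence $y=(y_0,\dots,y_K)$ and $\xi\in[0,1]^K$, put

$$\Lambda(y;\xi)=y_0+\sum_{k=1}^K(y_k-y_{k-1})\,\xi_k.$$

For a function $c$, the symbol $c(y)$ denotes the sequence $(c(y_k))_k$. We use two standard facts, proved in Section 6.2.

**Lemma 1.** *If $c$ is convex and finite on $[y_0,y_K]$, and $y_0\le\dots\le y_K$, then $c(\Lambda(y;\xi))\le\Lambda(c(y);\xi)$.*

**Lemma 2.** *Let the $c_j$ be closed and convex. For any finite increasing sequence of totals $s$ at which (4) is finite and attained, the minimizers can be chosen componentwise nondecreasing.*

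The next lemma is the main step in the sufficiency proof.

**Lemma 3.** *Assume Theorem 2(b), and write $s=(s_0,\dots,s_K)$. For every $a$ and every $\varphi:\{s_0,\dots,s_K\}\to\mathbb R$, there is an affine map $\xi:W\to[0,1]^K$ such that, for all $w\in W$,*

$$\Lambda(s;\xi(w))=b^\top w,$$

$$h(w)+a^\top w+\Lambda(\varphi(s);\xi(w))\le J:=\max_{v\in V}\big[h(v)+a^\top v+\varphi(b^\top v)\big].$$

*Proof.* Let $\theta^\sigma=(\theta_1^\sigma,\dots,\theta^\sigma_K)$. If $v\in\sigma$ and $b^\top v=s_i$, then $\Lambda(y;\theta^\sigma(v))=y_i$ for every sequence $y$. Hence $\Lambda(s;\theta^\sigma(w))=b^\top w$ on $\sigma$, and therefore everywhere. Likewise, the affine function

$$L^\sigma(w)=H^\sigma(w)+a^\top w+\Lambda(\varphi(s);\theta^\sigma(w))$$

is at most $J$ on $\sigma$, and therefore on $\operatorname{conv}\sigma$.

These convex hulls cover $W$, so $\max_W\min_\sigma L^\sigma\le J$. By the minimax theorem, there are convex weights $\lambda_\sigma$ with $\sum_\sigma\lambda_\sigma L^\sigma\le J$ on $W$. Take $\xi=\sum_\sigma\lambda_\sigma\theta^\sigma$ and use $h\le\sum_\sigma\lambda_\sigma H^\sigma$. $\square$

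*Proof of Theorem 2.* **(b)⇒(c).** By Lemma 2, choose minimizers of (4) at $s_0,\dots,s_K$ whose $j$-th components form a nondecreasing sequence $y^j$, for each $j$. With $\xi$ from Lemma 3, set

$$u_j(w)=\Lambda(y^j;\xi(w)),\qquad z_j(w)=\Lambda(c_j(y^j);\xi(w)).$$

Then $\sum_ju_j=b^\top w$ and $\sum_jz_j=\Lambda(\varphi(s);\xi)$. Lemma 1 gives $c_j(u_j)\le z_j$. Lemma 3 gives "$\le$" in the required equality, and $\sum_jz_j\ge\varphi(b^\top w)$ gives "$\ge$".

**(c)⇒(a).** Take $m=2$.

**(a)⇒(b).** Fix $\varepsilon>0$ and put $\varphi(s)=\varepsilon s^2$. Let $\sigma$ be a cell of $\psi(v)=h(v)+\varphi(b^\top v)$. Choose $a$ so that $\sigma$ is the set of maximizers of $\psi(v)+a^\top v$ over $V$.

Fix $k$, put $\delta=s_k-s_{k-1}$, and for $M\ge2\varepsilon(s_K-s_0)$ define

$$c(u)=\varphi(s_{k-1}+u)-\varphi(s_{k-1})+M\operatorname{dist}(u,[0,\delta]),$$

$$g(y)=\begin{cases}\varphi(y),&y\le s_{k-1},\\ \varphi(y+\delta)-\varphi(s_k)+\varphi(s_{k-1}),&y\ge s_{k-1}.\end{cases}$$

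Both functions are strictly convex and coercive. For $i<k$, the number $\varphi'(s_i)$ lies in $\partial c(0)\cap\partial g(s_i)$. For $i\ge k$, it lies in $\partial c(\delta)\cap\partial g(s_i-\delta)$. So the unique minimizer of $c(u)+g(s_i-u)$ is $0$ in the first case and $\delta$ in the second. In both cases the minimum is $\varphi(s_i)$.

Thus $f^\star(v)=\psi(v)+a^\top v$ on $V$. Since $f^\star$ is convex, $J^\star$ is its maximum over $V$. This value is independent of $M$ and is attained at every point of $\sigma$.

A worst-case optimal affine policy $u$ must therefore equal the unique minimizer at each $v\in\sigma$. As $\sigma$ is affinely spanning, $u$ does not depend on $M$. The inequality $f_u\le J^\star$ holds for arbitrarily large $M$, which forces $u(W)\subseteq[0,\delta]$. Hence $\theta_k^\sigma=u/\delta$ satisfies [C2].

There are finitely many covers, so one cover is the family of cells of $\psi$ along a sequence $\varepsilon\downarrow0$. For $\sigma$ in this cover, the affine function that agrees with $\psi$ on $\sigma$ converges along the sequence. Its limit agrees with $h$ on $\sigma$ and majorizes $h$ on $V$. By convexity it majorizes $h$ on $W$, which is [C1]. $\square$

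On lattices, Theorem 2 yields a converse to Lemma 3 of ISS.

**Corollary 3.** *Let $W$ be a lattice polytope, let $h$ be convex, and let all entries of $b$ be positive. The statements of Theorem 2 hold if and only if $h$ is supermodular on $V$.*

*Proof.* Suppose that $h$ is supermodular. The maximal chains satisfy [C1], because the concave envelope of $h$ is its Lovász extension (Section 6.1). They satisfy [C2], with each $\theta_k^\sigma$ a coordinate function.

Conversely, take a cover as in (b). By Lemma 1, the affine function $\Lambda((s_k^2)_k;\theta^\sigma(w))$ majorizes $(b^\top w)^2$, with equality on $\sigma$. If $x,y\in\sigma$ were incomparable, we would have

$$(b^\top(x\wedge y))^2+(b^\top(x\vee y))^2>(b^\top x)^2+(b^\top y)^2.$$

This is impossible, since $x\wedge y+x\vee y=x+y$. So every $\sigma$ is a chain.

For any $x,y\in V$, the point $(x+y)/2$ lies in some $\operatorname{conv}\sigma$. A point has only one representation as a convex combination of a chain of binary vectors, namely through its level sets. Hence $x\wedge y$ and $x\vee y$ belong to $\sigma$, and

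$$h(x\wedge y)+h(x\vee y)=H^\sigma(x)+H^\sigma(y)\ge h(x)+h(y).\qquad\square$$

### 4.2 Proof of Theorem 3

The last assertion follows from the equivalence and the results of Hanner and of Hansen and Lima quoted in Section 6.1.

**(a)⇒(b).** Let $F,G$ be disjoint nonempty exposed faces. Choose affine $r,p\ge0$ on $W$ with zero sets $F$ and $G$, and scale $r$ so that $r>1$ on $G$. The function $p$ is bounded away from zero on $\{w\in W:r(w)\le1\}$. So, for large $N$, the function $\ell=1-Np$ satisfies $\ell\le\min(1,r)$ on $W$.

For $M\ge2$, the cost

$$f(w,u)=\ell(w)-u+M\operatorname{dist}(u,[0,1])+M(u-r(w))^+ \tag{5}$$

has the form in (a). The response $u=\min(1,r)$ shows that $J^\star\le0$. Let $u_M$ be a worst-case optimal affine policy. Since $u\le1+\operatorname{dist}(u,[0,1])$, we have on $W$

$$u_M\ge\ell,\qquad (M-1)\operatorname{dist}(u_M,[0,1])+M(u_M-r)^+\le1-\ell.$$

The $u_M$ are thus uniformly bounded. As $M\to\infty$, a subsequence converges to an affine $\theta$ with $\max(0,\ell)\le\theta\le\min(1,r)$. In particular, $\theta=0$ on $F$ and $\theta=1$ on $G$.

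Affine maps $W\to[0,1]$ have a common Lipschitz constant. Distinct exposed points of $W$ are therefore uniformly separated, so there are finitely many. By Straszewicz's theorem, $W$ is a polytope. All its proper faces are exposed, and [H] follows.

**(b)⇒(a).** We use the following lemma, proved in Section 6.2. All distributions are supported on $V$, and $F_x$ denotes the smallest face containing $x$.

**Lemma 4.** *Assume* [H] *and fix $b$. For each $x\in W$ there is a distribution $\mu_x$ with mean $x$ that gives positive weight to a maximizer of $b^\top w$ over $F_x$ and satisfies*

$$\mathbb E_\nu(b^\top v-\tau)^+\le\mathbb E_{\mu_x}(b^\top v-\tau)^+ \tag{6}$$

*for all $\tau\in\mathbb R$ and all distributions $\nu$ with mean $x$.*

We verify Theorem 2(b), with $h=0$, for the cells of $(b^\top v)^2$. Condition [C1] is trivial.

Let $\sigma$ be a cell and $S$ a nonempty subset of $\sigma$. Let $\nu$ be uniform on $S$, with mean $x$, so that $F_x$ is the smallest face containing $S$. By the definition of a cell, $\nu$ maximizes $\mathbb E(b^\top v)^2$ among distributions with mean $x$. For $s\in[s_0,s_K]$,

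$$s^2=s_0^2+2s_0(s-s_0)+2\int_{s_0}^{s_K}(s-\tau)^+\,d\tau.$$

Both sides of (6) are continuous in $\tau$, so (6) must be an equality for every $\tau\in[s_0,s_K]$. At $\tau=\max_Sb^\top v$, its left side vanishes. Since $\mu_x$ gives positive weight to a maximizer over $F_x$, we obtain

$$\max_{w\in F_x}b^\top w=\max_{v\in S}b^\top v.$$

Replacing $b$ by $-b$ leaves the cells unchanged, so the minima agree as well.

Now split $\sigma$ into the vertices with $b^\top v\le s_{k-1}$ and those with $b^\top v\ge s_k$. The smallest faces containing these two sets obey the same inequalities, so they are disjoint. Property [H] supplies $\theta^\sigma_k$; a constant will do if either set is empty. This proves [C2]. $\square$

### 4.3 Application to Problem 1

Let $J^\star$ be the optimal value of Problem 1. The *data* are $I_1$, the order bounds, and $a_t,b_t,c_t,h_t$. For a centrally symmetric set $W$, let $\rho W$ denote its image under scaling by $\rho$ about its center.

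**Theorem 4.** *Fix compact convex sets $W_1,\dots,W_T$.*

1. *An affine ordering policy attains $J^\star$ for every choice of data if and only if $W_1,\dots,W_{T-1}$ are polytopes satisfying* [H].
2. *Suppose that $W_1,\dots,W_{T-1}$ are centrally symmetric. For every choice of data, some affine ordering policy is feasible and costs at most $J^\star$ whenever $w_t\in\frac34W_t$ for all $t<T$ and $w_T\in W_T$.*
3. *The factor $3/4$ cannot be increased, even for $T=2$ and $n_1=2$.*

*Proof.* For the positive assertions we may take $W_T=\{0\}$, after replacing $h_T(y)$ by the convex function $\max_{w\in W_T}[h_T(y-b_T^\top w)+a_T^\top w]$. The Bellman recursion is $J_{T+1}=0$ and

$$g_t(y)=\max_{w\in W_t}\big[a_t^\top w+(h_t+J_{t+1})(y-b_t^\top w)\big],\qquad J_t(I)=\min_{q\in[\underline q_t,\bar q_t]}\big[c_t(q)+g_t(I+q)\big].$$

All these functions are finite and convex. As in Bertsimas et al. [2010], we work with the planar image of each uncertainty set.

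*Step 1: reduction to cubes.* A *cube model* of $(W,a,b)$ on $W'\subseteq W$ consists of affine functions $d,e$ on a cube $[0,1]^K$, with $d$ nondecreasing, and an affine map $\xi:W'\to[0,1]^K$ such that:

- (i) $d(\xi(w))=b^\top w$ and $e(\xi(w))\ge a^\top w$ for all $w\in W'$;
- (ii) for each $\zeta\in[0,1]^K$, some $w\in W$ has $b^\top w=d(\zeta)$ and $a^\top w\ge e(\zeta)$.

Suppose that each period has a cube model, on a set $W_t'$. Consider the problem in which nature chooses $\zeta_t$ in the cube, with demand $d_t(\zeta_t)$ and side cost $e_t(\zeta_t)$. By (ii) and backward induction, its value is at most $J^\star$.

Only finitely many inventory levels arise along vertex scenarios of this problem. Apply Lemma 2 to the decomposition $-I_t=q_t+[-(I_t+q_t)]$. It gives Bellman-optimal orders for which both terms are nondecreasing in $-I_t$. By induction on $t$, the orders $q_t$ and the backlogs $-I_{t+1}$ are then nondecreasing functions of the vertex $(\zeta_1,\dots,\zeta_T)$.

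The cost is separable and convex in the orders and backlogs, and affine in $\zeta$. Corollary 2 therefore gives an affine policy with cost at most $J^\star$. It respects the dynamics, the order bounds and nonanticipativity. Substitute $\zeta_t=\xi_t(w_t)$. By (i), we obtain a feasible affine policy with cost at most $J^\star$ on $\prod_tW_t'$.

*Step 2: sufficiency in part 1.* Let $W$ satisfy [H], and define the concave function

$$A(s)=\max\{a^\top w:\ w\in W,\ b^\top w=s\}.$$

Section 4.2 shows that Lemma 3 applies with $h=0$. Take $\varphi=-A$, so that $J\le0$. With $d=\Lambda(s;\cdot)$ and $e=\Lambda(A(s);\cdot)$, Lemma 3 gives (i) on all of $W$. Lemma 1, applied to $-A$, gives $e\le A\circ d$, which is (ii).

*Step 3: necessity in part 1.* Fix $t<T$, and take $\ell,r$ on $W_t$ as in (5). Let $a_t,b_t$ be their linear parts, and set

$$I_1=-r(0),\qquad q_{t+1}=u\in[0,1],\qquad c_{t+1}(u)=\ell(0)-u,\qquad h_{t+1}(I)=MI^+.$$

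Set all other data to zero. The total cost is then (5), restricted to $u\in[0,1]$. After the other disturbances are fixed, the argument following (5) shows that $W_t$ is a polytope satisfying [H].

*Step 4: part 2.* First let $W$ be a polytope symmetric about the origin. Another center only adds constants to $d$ and $e$. The set $Z=\{(b^\top w,a^\top w):w\in W\}$ is a symmetric polygon, and hence a sum of segments. So $Z=D([-1,1]^K)$ for some linear map $D$.

We claim that some linear map $R$ satisfies $DRz=z$ and $\|Rz\|_\infty\le4/3$ for all $z\in Z$. This is trivial if $\dim Z\le1$. Otherwise let $X$ be the plane with unit ball $Z$. The adjoint $D^*:X^*\to\ell_1^K$ is an isometric embedding. By the Chalmers–Lewicki theorem (Section 6.1), there is a projection $P$ onto its range with $\|P\|\le4/3$. The adjoint $R$ of $(D^*)^{-1}P$ has the required properties.

The map $w\mapsto R(b^\top w,a^\top w)$ sends $\frac34W$ into $[-1,1]^K$. Take $(d,e)=D$, rescale the cube, and reflect coordinates so that $d$ is nondecreasing. This gives a cube model on $\frac34W$, and Step 1 applies.

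For general symmetric sets, choose symmetric polytopes between $(1-1/i)W_t$ and $W_t$, for $i\ge2$. Their optimal values are at most $J^\star$. The order bounds keep the coefficients of the resulting policies bounded. By continuity, any limit of these policies as $i\to\infty$ has the required properties.

*Step 5: part 3.* Let $T=2$, $W_2=\{0\}$ and

$$W_1=\{(x,y):\ |x|,\,|y|,\,|x-y|\le1\}.$$

Take $a_1=(1,-1)$, $b_1=(1,1)$, $I_1=-1$, $q_1=0$, $q_2\in[0,2]$ and $h_2=|\cdot|$. All other costs are zero. With $u=q_2-1\in[-1,1]$, the total cost is

$$x-y+|x+y-u|=\max(2x-u,\ u-2y).$$

The interval $[2x-1,2y+1]$ is nonempty and meets $[-1,1]$ for every $(x,y)\in W_1$. Also $x-y$ reaches $1$. Hence $J^\star=1$.

Let an affine $u$ be feasible with cost at most $1$ on $\rho W_1$. Then $u(\rho,0)\ge2\rho-1$ and $u(0,-\rho)\le1-2\rho$. Therefore

$$4\rho-2\le u(\rho,0)-u(0,-\rho)=\tfrac12\big[u(\rho,\rho)-u(-\rho,-\rho)\big]\le1,$$

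and $\rho\le3/4$. $\square$

## 5 Conclusions

The ISS theorem needs neither convexity in the control nor separate assumptions on the value function. Given continuity, it is enough to control the topology of the worst cases of the interpolating policies. For the costs (2), we identified the exact conditions, and they hold on some sets that have no lattice structure.

The results have limits. Theorem 1 is an existence statement and gives no efficient algorithm for nonconvex costs. The necessity results concern whole classes of costs, so a particular instance may admit an optimal affine policy on a set that violates [H]. Theorem 4 assumes a scalar state and uncertainty sets that are not coupled across periods.

## 6 Appendix

### 6.1 Background Results

**Fixed points** (Eilenberg and Montgomery [1946]). An upper semicontinuous correspondence from a polytope to itself, with nonempty compact acyclic values, has a fixed point. Contractible polyhedra are acyclic.

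**Concave envelopes** (Lovász [1983]; Tawarmalani et al. [2013]; Lemma 1 of ISS). Let $h$ be convex on a lattice polytope and supermodular on its vertices. Its concave envelope is obtained by affine interpolation of $h$ on each Kuhn simplex.

**Exposed points** (Straszewicz; Rockafellar [1970], Theorem 18.6). The exposed points of a compact convex set are dense in its set of extreme points.

**Hanner polytopes.** A centrally symmetric polytope satisfies [H] if and only if any three pairwise intersecting translates of it have a common point (Hanner [1956]). The symmetric convex bodies with this intersection property are the Hanner polytopes, up to affine isomorphism (Hansen and Lima [1981]).

**Projections** (Chalmers and Lewicki [2010]; see Deręgowska and Lewandowska [2022] for a short proof). Every two-dimensional subspace of a finite-dimensional real normed space is the range of a projection of norm at most $4/3$.

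### 6.2 Technical Results

*Proof of Lemma 1.* Let $p_k$ be the partial sum of $\Lambda(y;\xi)$ through index $k$, and put $\delta=y_k-y_{k-1}$. Then $y_0\le p_{k-1}\le y_{k-1}$, so convexity gives

$$c(p_k)-c(p_{k-1})\le c(y_{k-1}+\xi_k\delta)-c(y_{k-1})\le\xi_k\big(c(y_k)-c(y_{k-1})\big).$$

Sum over $k$. $\square$

*Proof of Lemma 2.* Let $x$ be optimal for the total $s$. Among the optimal points for a total $s'>s$, let $y$ be closest to $x$ in the $\ell_1$ norm. Suppose that $y_j<x_j$ for some $j$. Then $y_k>x_k$ for some $k$.

For small $\varepsilon>0$, replace $x$ by $x-\varepsilon(e_j-e_k)$ and $y$ by $y+\varepsilon(e_j-e_k)$. By convexity, the sum of the two costs does not increase, so both points remain optimal. The new $y$ is closer to the original $x$, a contradiction. Thus $y\ge x$, and the lemma follows by induction along the sequence. $\square$

The proof of Lemma 4 uses an interpolation property of the kind studied in the theory of intersections of balls (see Lima [1977]).

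**Lemma 5.** *Assume* [H]. *Let $\alpha\ge0$, and let $\ell,r$ be affine functions with $\ell\le\min(\alpha,r)$ and $r\ge0$ on $W$. Then some affine $u$ satisfies $\ell^+\le u\le\min(\alpha,r)$ on $W$.*

*Proof.* Consider the pairs $(u,\gamma)$, with $u$ affine and $\gamma\in\mathbb R$, that satisfy

$$0\le u\le\gamma\le\alpha,\qquad u\le r,\qquad\ell-u\le\alpha-\gamma\qquad\text{on }W.$$

They form a compact set containing $(0,0)$. Choose a pair with $\gamma$ maximal, and suppose that $\gamma<\alpha$.

The sets $F=\{u=r\}$ and $G=\{\ell-u=\alpha-\gamma\}$ are faces of $W$, possibly empty. They are disjoint, because $r-u\ge\ell-u>0$ on $G$. Take $\theta$ from [H], or a suitable constant if one of the faces is empty.

Checking the inequalities at the finitely many vertices shows that $(u+\varepsilon\theta,\gamma+\varepsilon)$ is feasible for small $\varepsilon>0$. This contradicts maximality. Hence $\gamma=\alpha$, and so $u\ge\ell$. $\square$

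*Proof of Lemma 4.* We use induction on $\dim F_x$; the construction is that of a pulling triangulation (Stanley [1980]). Faces inherit [H], and every distribution with mean $x$ is supported on $F_x$. We may therefore assume that $F_x=W$. The case of a single point is trivial.

Let $\bar v$ be a vertex maximizing $b^\top w$. Write $x=\lambda\bar v+(1-\lambda)x'$, with $0<\lambda<1$ and $x'$ on the relative boundary of $W$. Define

$$\mu_x=\lambda\,\delta_{\bar v}+(1-\lambda)\mu_{x'},$$

where $\delta_{\bar v}$ is the point mass at $\bar v$.

Fix $\tau$, and put $\ell(w)=b^\top w-\tau$ and $\alpha=\ell(\bar v)^+$. By induction, $\mu_{x'}$ maximizes $\mathbb E\,\ell^+$ among distributions with mean $x'$. Linear programming duality then gives an affine $r\ge\ell^+$ on $W$ with $r(x')=\mathbb E_{\mu_{x'}}\ell^+$.

Take $u$ from Lemma 5. For any $\nu$ with mean $x$,

$$\mathbb E_\nu\ell^+\le u(x)=\lambda u(\bar v)+(1-\lambda)u(x')\le\lambda\alpha+(1-\lambda)r(x')=\mathbb E_{\mu_x}\ell^+.\qquad\square$$
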